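# Unions of $m$ Regular Patterns Need $s^{m-O(1)}$ States under Every pwm-Reduction to DFAs and, Conditionally, as Many Examples for Polynomial-Time Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirata, Sakamoto and Arimura gave a *prediction-preserving reduction with membership queries (pwm-reduction)* from unions of $m$ regular patterns of total length $s$ to DFAs with $O(s^m)$ states. We show that the exponent is optimal up to an additive constant, over every fixed alphabet with at least two letters. First, without any assumption, every pwm-reduction to DFAs needs $s^{m-O(1)}$ states for fixed $m$. Secondly, assume either local pseudorandom generators with polynomial stretch or subexponentially secure pseudorandom functions of logarithmic depth. Then, for fixed $m$, every polynomial-time predictor with membership queries needs $s^{m-O(1)}$ random examples, while $O(s^m)$ suffice. Under either assumption, polynomial-time predictability is therefore lost as soon as the number of patterns is unbounded, however slowly it grows.

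## 1 Introduction

A *passive* learner sees only random classified examples, whereas an *active* learner may also ask membership queries. For regular pattern languages the difference is large. In the passive setting, even the strings containing one given subsequence are cryptographically hard to predict [3]. In the active setting, Hirata, Sakamoto and Arimura [12, Theorem 6] showed that the class $\mathcal L_{\cup_m\mathrm{RP}}$ of unions of $m$ regular pattern languages is polynomial-time predictable for each fixed $m$. They form a product DFA with $O(s^m)$ states, where $s$ is the total length of the patterns, and apply Angluin's algorithm [2]. They also reduce DNF formulas to unbounded unions [12, Theorem 7].

Their reduction to DFAs uses the identity as its instance and query mappings, so one may hope that other mappings, or another algorithm, would remove $m$ from the exponent. Two neighboring classes support this hope. With equivalence and membership queries, $m$-term DNF formulas are learnable in time $\mathrm{poly}(n,2^m)$ [7], and even $\mathrm{poly}(n)2^{\tilde O(\sqrt m)}$ [1]. Unions of $m$ subsequence languages are learnable with $O(m)$ equivalence queries and polynomially many membership queries [16].

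The related hardness results do not decide the question. Those for unions of DFAs [4] and for regular expressions [5] use unbounded unions. The hardness of DNF formulas with $\omega(1)$ terms [8] holds only in the passive setting. We know of no published lower bound for active prediction of a bounded number of regular patterns.

In this paper, we obtain the bounds in Fig. 1. There, $c$ is a constant independent of $m$. Assumption (A) asks for a local pseudorandom generator with polynomial stretch. Assumption (B) asks for subexponentially secure pseudorandom functions of logarithmic depth. Both are stated in Section 3. The bounds have the following consequences.

1. No choice of instance, concept and query mappings improves the exponent of the product construction by more than a constant.
2. Under (A) or (B), the number of random examples needed by a polynomial-time active predictor has exponent between $m-c$ and $m$. Without a time bound, $O(s)$ examples suffice.
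3. Under (A) or (B), a nondecreasing bound on the number of patterns gives a class that is polynomial-time predictable with membership queries iff the bound is $O(1)$.

| | Upper bound | Lower bound, $m>c$ fixed | Lower bound, $m\to\infty$, $m\le s^{o(1)}$ |
|---|---|---|---|
| States in a reduction to DFAs | $(s+2)^m$ | $s^{m-c}$ | $s^{(1-o(1))m}$ |
| Examples in time $s^{O(m)}$ | $4(s+2)^m$ | $s^{m-c}$ under (A) or (B) | $s^{(1-o(1))m}$ under (B) |

**Fig. 1.** Unions of $m$ regular patterns of total length $s$, with examples of length at most $s$ and error $1/4$

All the lower bounds come from one reduction. A string holds many copies of $m-O(1)$ numbers, each ranging almost up to $s$. We check that the copies agree with only *one pattern per number* and three shared patterns. These patterns are independent of the target. One further pattern evaluates the target formula on the copies. The difficulty is that a learner can probe a pattern by deleting parts of a positive example. We prevent this with a code whose syntax is checked by constantly many patterns, and in which the target pattern matches no string with too few codewords.

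Several ideas are borrowed. Accepting inconsistent strings by extra members of a union, and authenticating examples to make queries useless, are due to Angluin and Kharitonov [4]. A pattern for overlong strings appears in [12]. Angluin, Aspnes, Eisenstat and Kontorovich [3] evaluate formulas by subsequence matching in the passive setting. The connection between constant depth and monotone programs is from [6, 9].

## 2 Preliminaries

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. Constants may depend on $|\Sigma|$, and logarithms are to base 2.

A *regular pattern* is a nonempty string of letters and variables in which no variable is repeated. It *matches* the strings obtained by replacing its variables with nonempty strings. For a finite set $\Pi$ of regular patterns, $L(\Pi)$ is the set of strings matched by some member, and the *size* of $\Pi$ is the total length of its members. The class $\mathcal L_{\cup_m\mathrm{RP}}$ consists of the sets with at most $m$ members.

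We write $P\sqsubseteq w$ if $P$ is a subsequence of $w$. This can be tested greedily: scan $w$, and remove the first letter of the *remainder* of $P$ whenever it equals the scanned letter. Then $P\sqsubseteq w$ iff the remainder becomes empty. A *chain* is a sequence of nonempty strings. It *occurs* in $w$ if its members occur in $w$ as disjoint factors in the given order.

A *formula* is an ordered tree of AND and OR gates of unbounded fan-in, with literals at the leaves. Its *size* is the number of leaves, and its *depth* is the largest number of gates on a path. Constants are written as $x\wedge\bar x$ and $x\vee\bar x$.

Let $\Gamma=\{0,1,\#,\bullet\}$. An *instruction* $\tau$ of width $W$ assigns to each $\sigma\in\Gamma$ a nondecreasing map $\tau_\sigma$ from $\{0,\dots,W-1\}$ to itself. A *monotone program* of length $N$ consists of an initial state and $N$ instructions. On $w\in\Gamma^N$, its $i$-th step applies the map that the $i$-th instruction assigns to $w_i$. It *accepts* if it ends in the least state.

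A *template* is a string over $\Gamma\cup\{?\}$. A *filling* of it replaces each $?$ with a bit.

## 3 Prediction with Membership Queries

**Definition 1 (Angluin & Kharitonov [4]).** A *pwm-algorithm* receives bounds $n$ and $s$ and an accuracy $\varepsilon$. It may ask membership queries and request classified examples drawn from an unknown distribution. Finally it receives one unclassified string from that distribution and guesses its class, with no further oracle calls. It *successfully predicts* a class if it errs with probability at most $\varepsilon$ for every target of size at most $s$ and every distribution on strings of length at most $n$. *Polynomial time* means polynomial in $n$, $s$ and $1/\varepsilon$.

We regard $\top$ as a member of every concept and $\bot$ as a member of none.

**Definition 2 (Angluin & Kharitonov [4]).** A *pwm-reduction* provides, for each $n$ and $s$, an instance mapping $f$, a concept mapping $g$ and a query mapping $h$. The values of $h$ are instances, $\top$ or $\bot$. For each concept $u$ of size at most $s$:

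1. $x\in u$ iff $f(x)\in g(u)$, for each $x$ of length at most $n$;
2. $v\in g(u)$ iff $h(v)\in u$, for each string $v$.

Furthermore, $f$ and $h$ are polynomial-time computable and $g(u)$ has polynomial size.

The upper bounds in Fig. 1 are the following quantitative form of known results.

**Theorem 1 (cf. [2, 12]).** *Let $Q=(s+2)^m$. Each member of $\mathcal L_{\cup_m\mathrm{RP}}$ of size at most $s$ has a DFA with at most $Q$ states. The class is predictable with membership queries from at most $Q/\varepsilon$ examples, in time polynomial in $n$, $Q$ and $1/\varepsilon$.*

*Proof.* A pattern $\pi$ has a DFA with $|\pi|+2$ states. It checks the constant prefix, spends one letter on each variable, and searches for each later constant block using the Knuth–Morris–Pratt transitions [15]. Take the product of these DFAs, accepting when some component accepts. (The construction in [12] should be read with these transitions and this accepting set.)

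Angluin's algorithm [2] receives at most $Q$ counterexamples and runs in time polynomial in $Q$ and their length. Run it on a stream of examples, using each misclassified example as a counterexample. It makes at most $Q$ mistakes in $\lceil Q/\varepsilon\rceil$ trials. Hence, if a uniformly chosen trial is used for the prediction, the error is at most $\varepsilon$. $\square$

There are only $2^{O(s)}$ concepts of size at most $s$. The same argument with the halving algorithm therefore uses $O(s/\varepsilon)$ examples, in exponential time.

Our computational lower bounds use either of the following assumptions.

**(A)** For some constants $\kappa$ and $\eta>0$, there are maps $\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\eta}\rceil}$ in which each output bit depends on at most $\kappa$ input bits, and whose output on a random seed is distinguished from uniform by polynomial-size circuits only with negligible advantage.

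**(B)** For some constant $0<\eta\le1$, there are distributions on fan-in-two formulas with $\lambda$ variables and depth $O(\log\lambda)$ that oracle circuits of size $2^{\lambda^\eta}$ distinguish from a random function only with advantage $o(1)$.

For (A), see [10, 13]. Assumption (B) follows from the subexponential hardness of factoring Blum integers, by the construction of Naor and Reingold [17].

## 4 Lower Bounds for Bounded Unions of Regular Pattern Languages

### 4.1 From formulas to unions of regular patterns

For a tuple $\Phi=(\Phi_0,\dots,\Phi_t)$ of Boolean functions of $\ell$ variables, define the concept
$$K(\Phi)=\{(x,y)\in\{0,1\}^\ell\times\{0,1\}^t \mid \Phi_0(x)=1 \text{ and } y_i=\Phi_i(x) \text{ for } 1\le i\le t\}.$$
We call $y$ the *tag*.

**Theorem 2.** *There is an integer $C$ with the following property. For integers $d,k,p\ge1$, $S\ge2$ and $t\ge0$, put*
$$\ell=kp,\qquad s_0=Cd^6k^2(t+1)S\,2^p .$$
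*Then there are mappings $f$, $g$ and $h$ such that, for every tuple $\Phi$ of $t+1$ formulas on $\ell$ variables, each of depth at most $d$ and size at most $S$:*

1. *$g(\Phi)$ is a set of at most $k+Cd^3$ regular patterns and has size at most $s_0$.*
2. *$|f(z)|\le s_0$ and $h(f(z))=z$ for each $z\in\{0,1\}^{\ell+t}$.*
3. *$v\in L(g(\Phi))$ iff $h(v)\in K(\Phi)$, for each $v\in\Sigma^*$.*

*The mappings $f$ and $h$ do not depend on $\Phi$. They are computable in time polynomial in $s_0$ and the length of their argument.*

We prepare five lemmas. The first lets one subsequence inspect many windows. Let $\alpha,\beta,\gamma$ be *control letters* outside an alphabet $\Lambda$. For $P\in\Lambda^+$, put
$$\mathrm{op}=\beta P\alpha\beta,\qquad \mathrm{cl}=\gamma\alpha P\gamma .$$

**Lemma 1.** *Let $X_i,Y_i\in\Lambda^*$. Then*
$$(\alpha\beta P\gamma)^r\alpha\ \sqsubseteq\ Y_0\,\mathrm{op}\,X_1\,\mathrm{cl}\,Y_1\cdots\mathrm{op}\,X_r\,\mathrm{cl}\,Y_r$$
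*iff $P\sqsubseteq X_i$ for some window $X_i$.*

*Proof.* After $i$ groups $\mathrm{op}\,X\,\mathrm{cl}$, call the greedy scan *behind* if the remainder is $(\alpha\beta P\gamma)^{r-i}\alpha$, and *ahead* if it is this string without its first letter. The scan starts behind, and the strings $Y_i$ affect neither condition.

If the scan is ahead, then op removes $\beta P$, the window removes nothing, and cl removes $\gamma\alpha$. So the scan stays ahead.

If it is behind, then op removes $\alpha\beta$. When the window contains $P$ as a subsequence, it removes $P$, and cl removes $\gamma\alpha$, so the scan gets ahead. Otherwise the scan is still waiting for a letter of $P$ when cl begins. Then cl removes just the rest of $P$ and one $\gamma$, and the scan stays behind.

At the end, the remainder is empty iff the scan is ahead. $\square$

Next we construct a template. Put $B=2^p-1$ and $J=(2t+1)S$, and let $\langle i\rangle$ denote the *label* $\#\bullet^i\#$. We use $k+2$ *checkers*, named $1,\dots,k,\mathrm I,\mathrm{II}$. Each is an instance of Lemma 1 whose letters are strings over $\Gamma$. Each has three control letters of its own, taken from $\langle k+2\rangle,\dots,\langle4k+7\rangle$. The remaining data are as follows.

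- Checker $j\le k$ has $\Lambda=\{\langle j\rangle1\}$ and $P=(\langle j\rangle1)^{B+1}$.
- Checker I has $\Lambda=\{0,1\}$ and $P=0^{B+1}$.
- Checker II has $\Lambda=\{0,1\}$ and $P=101$.

The template consists of *rounds* $i=1,\dots,J$. Round $i$ is the concatenation, for $j=1,\dots,k$, of
$$\mathrm{op}_{\mathrm{II}}\ \mathrm{op}_{\mathrm I}\ U_{ij}\ \mathrm{cl}_j\ \mathrm{op}_j\ V_{ij}\ \mathrm{cl}_{\mathrm I}\ \mathrm{cl}_{\mathrm{II}},$$
where $\mathrm{cl}_j$ is omitted if $i=1$ and $\mathrm{op}_j$ is omitted if $i=J$. The *fields* $U_{ij}$ and $V_{ij}$ are $(\langle j\rangle?)^B$, except that $U_{1j}$ and $V_{Jj}$ are $(\langle k+1\rangle?)^B$. Group the rounds into *stages* $0,\dots,2t$ of $S$ rounds each. For $1\le i\le t$, insert one more $?$ between stages $2i-1$ and $2i$, to hold $y_i$. The template has length $N=O(k^2JB)$.

Let $\mathcal C$ be the following set of $k+3$ chains. Each checker contributes its chain $(\alpha\beta P\gamma)^r\alpha$, where $r$ is the number of its windows. The last chain consists of $kB+1$ copies of $\langle k+1\rangle1$. The total length of $\mathcal C$ is $O(k^2JB)$.

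Read $x\in\{0,1\}^{kp}$ as $k$ numbers $\xi_1,\dots,\xi_k\in\{0,\dots,B\}$. Let $w(x,y)$ be the filling that puts $0^{\xi_j}1^{B-\xi_j}$ into every $U_{ij}$, puts $1^{\xi_j}0^{B-\xi_j}$ into every $V_{ij}$, and puts $y$ into the tag positions.

**Lemma 2.** *A filling contains no chain of $\mathcal C$ iff it is $w(x,y)$ for some $(x,y)$.*

*Proof.* Labels occur only where they were written. Hence the occurrences of the letters of any one checker are pairwise disjoint, and Lemma 1 applies to the sequence of these occurrences.

Let $u_{ij}$ and $v_{ij}$ be the numbers of ones filled into $U_{ij}$ and $V_{ij}$. The chains of checkers $1,\dots,k$, the last chain, and the chain of checker I are absent iff, respectively,
$$v_{ij}+u_{i+1,j}\le B\quad(i<J,\ j\le k),\tag{1}$$
$$\textstyle\sum_j(u_{1j}+v_{Jj})\le kB,\tag{2}$$
$$u_{ij}+v_{ij}\ge B\quad(i\le J,\ j\le k).\tag{3}$$
For (3), note that $\mathrm{cl}_j$ and $\mathrm{op}_j$ contain no zero.

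A window of checker II consists of $B+1$ zeros, the bits of $U_{ij}$, a nonempty run of ones, the bits of $V_{ij}$, and $B+1$ zeros. The run is nonempty because $J\ge2$. The window avoids the subsequence $101$ iff the bits of $U_{ij}$ lie in $0^*1^*$ and those of $V_{ij}$ lie in $1^*0^*$.

Each $w(x,y)$ meets all these conditions. Conversely, suppose that they hold. Summing (1) and (2) shows that the fields contain at most $kJB$ ones, and summing (3) shows that they contain at least $kJB$. So every inequality is an equality. Then $v_{i+1,j}=B-u_{i+1,j}=v_{ij}$, and the filling is $w(x,y)$ with $\xi_j=v_{1j}$. $\square$

Call a formula on the filled bits *ordered* if its leaves, from left to right, read positions in nondecreasing order and no position is read more than twice. The next lemma is a version of the simulation of formulas by monotone programs [6, 9].

**Lemma 3.** *For each $D\ge1$ there is a set of $O(D^2)$ instructions of width $2D+3$ with the following property. For each template and each ordered formula $\Psi$ of depth at most $D$, some program over these instructions accepts exactly the fillings that satisfy $\Psi$.*

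*Proof.* Rename the states $-(D+1),\dots,D+1$ and start in state 0. Give the root level $D$, and give every other gate a level one less than its parent. All levels are positive.

We attach a map to each leaf. For a leaf other than the last, let $G$ be its lowest common ancestor with the next leaf, and let $e$ be the level of $G$. Put $(q_T,q_F)=(-e,0)$ if $G$ is an OR gate, and $(q_T,q_F)=(0,e)$ if it is an AND gate. For the last leaf, put $e=D+1$ and $(q_T,q_F)=(-e,e)$. The map is
$$q\mapsto\begin{cases}q&\text{if }|q|\ge e,\\ q_T&\text{if }-e<q<0,\text{ or if }q=0\text{ and the literal is true},\\ q_F&\text{if }0<q<e,\text{ or if }q=0\text{ and the literal is false}.\end{cases}$$
It is nondecreasing and fixes $D+1$.

Call an OR gate *decided* if one of its completely read children is true, and an AND gate decided if one is false. We claim that, just before a leaf is read, the state is 0 if no ancestor of the leaf is decided. Otherwise it is the level of the highest decided ancestor, with a minus sign for OR and a plus sign for AND.

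The claim holds initially. If $|q|\ge e$, the highest decided ancestor is $G$ or lies above $G$, and it is also the highest decided ancestor of the next leaf. If $|q|<e$, then $G$ and the gates above it are undecided, and the current leaf completes a child of $G$. An undecided gate on the path from that child to the leaf takes the value of its last child. Hence the child of $G$ has the value of the highest decided gate on this path, or of the literal if there is none. The new state therefore records correctly whether $G$ becomes decided. This proves the claim. By the same reasoning, the last leaf leads to $-(D+1)$ iff $\Psi$ is true.

At each position, let a letter that disagrees with the template send every state to $D+1$. Let any other letter apply the maps of the zero, one or two leaves reading that position. There are $O(D)$ kinds of leaf, so $O(D^2)$ instructions suffice. $\square$

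Now we turn a program into a subsequence. The simulation also controls all inputs that are too short.

**Lemma 4.** *For each set of $T$ instructions of width $W$, there is a homomorphism $\theta:\Gamma^*\to\{\mathtt a,\mathtt b,\mathtt c\}^*$ with $|\theta(\sigma)|=O(TW)$ for $\sigma\in\Gamma$ and the following property. For each program of length $N$ over these instructions, there is a string $P$ of length $O(TWN)$ such that, whenever $|w|\le N$,*
$$P\sqsubseteq\theta(w)\quad\text{iff}\quad |w|=N\text{ and the program accepts }w .$$

*Proof.* Number the instructions $0,\dots,T-1$ and put $R=(T+1)W$. For a nondecreasing map $\mu$ from $\{0,\dots,R\}$ to itself, let
$$E_\mu(\mathtt a,\mathtt b)=\mathtt b^{\mu(1)-\mu(0)}\,\mathtt a\,\mathtt b^{\mu(2)-\mu(1)}\,\mathtt a\cdots\mathtt b^{\mu(R)-\mu(R-1)}\,\mathtt a\,\mathtt b^{R-\mu(R)} .$$
It contains $R-\mu(0)$ letters $\mathtt b$, and exactly $R-\mu(r)$ of them follow the $r$-th $\mathtt a$. Suppose that $0\le r\le R$, $e\ge0$, and $Y$ is empty or begins with $\mathtt c$. Then scanning $E_\mu(\mathtt a,\mathtt b)$ changes the remainder as follows:
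$$\mathtt a^r\,\mathtt b^{R+e}\,Y\ \longmapsto\ \mathtt b^{\mu(r)+e}\,Y.\tag{4}$$
The same holds after a cyclic renaming of the letters.

Define $\mu_\sigma(\tau W+q)=\tau W+\tau_\sigma(q)$ for $0\le\tau<T$ and $0\le q<W$, and $\mu_\sigma(r)=r$ for $r\ge TW$. Define $\nu(r)=\max(0,r-TW)$. These maps are nondecreasing. For a program with initial state $q_0$ and instructions $\tau_1,\dots,\tau_N$, put
$$\theta(\sigma)=E_{\mathrm{id}}(\mathtt a,\mathtt b)\,E_{\mu_\sigma}(\mathtt b,\mathtt c)\,E_\nu(\mathtt c,\mathtt a),\qquad P=\mathtt a^{q_0}\prod_{i=1}^N\left(\mathtt b^{R+\tau_iW}\,\mathtt c^{R+(T-\tau_i)W}\,\mathtt a^R\right).$$

Suppose that the remainder is $\mathtt a^q$ followed by the factors $i,\dots,N$ of the product, and let $\tau=\tau_i$. By (4), scanning $\theta(\sigma)$ changes its leading run as follows:
$$\mathtt a^q\ \longmapsto\ \mathtt b^{\tau W+q}\ \longmapsto\ \mathtt c^{TW+\tau_\sigma(q)}\ \longmapsto\ \mathtt a^{\tau_\sigma(q)} .$$
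Hence, after $\theta(w)$, the remainder is $\mathtt a^q$ followed by the last $N-|w|$ factors, where $q$ is the state reached on $w$. It is empty iff $|w|=N$ and $q=0$. $\square$

Finally we pass to the alphabet $\Sigma$. A *token* is a string $[i]=110^i11$ with $1\le i\le8$. Code $\mathtt a,\mathtt b,\mathtt c$ by $[1],[2],[3]$, put $H=[4]$, and code the four letters of $\Gamma$ by $[5],\dots,[8]$. Let the *codeword* $\varphi(\sigma)$ consist of $H$, the token of $\sigma$, and the tokens of $\theta(\sigma)$, in this order. Extend $\varphi$ to a homomorphism, and call the strings $\varphi(w)H$ with $w\in\Gamma^*$ *well formed*. Let $M$ be the largest length of a codeword.

**Lemma 5.** *There are $O(M)$ regular patterns, each of length $O(M)$, that together match exactly the nonempty strings that are not well formed.*

*Proof.* Let $Z=\{\varphi(\sigma)H\mid\sigma\in\Gamma\}$. No member of $Z$ is a prefix of another. Let $Z'$ be the set of proper prefixes of members of $Z$ that have length at least $|H|$. Consider the following defects of a nonempty string $v$.

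1. $v$ does not begin with $H$.
2. $v$ has a factor $z\sigma$, with $z\in Z'$ and $\sigma\in\Sigma$, that is not a prefix of a member of $Z$.
3. $v$ ends with a member of $Z'\setminus\{H\}$.

In a well-formed string, $H$ occurs only as a token. The suffix starting at such an occurrence is $H$ itself or begins with a member of $Z$. So there is no defect.

Conversely, suppose that $v$ has no defect. Then it begins with $H$. At any occurrence of $H$ that does not end $v$, take the longest prefix of a member of $Z$ starting there. Since defects 2 and 3 are absent, this prefix is a whole member of $Z$. Continuing from its final $H$ shows that $v$ is well formed.

Defect 1 means that $v$ is a proper prefix of $H$, or begins with one of constantly many strings that depart from $H$ at their last letter. Thus the defects amount to $O(M)$ conditions saying that $v$ equals, begins with, ends with, or contains a given string $z$. Each such condition is expressed by some of the four patterns $z$, $zx$, $xz$ and $xzx'$. $\square$

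*Proof of Theorem 2.* Membership in $K(\Phi)$ is expressed by
$$\Phi_0\wedge(\neg\Phi_1\vee y_1)\wedge(\bar y_1\vee\Phi_1)\wedge\dots\wedge(\neg\Phi_t\vee y_t)\wedge(\bar y_t\vee\Phi_t),$$
with negations pushed to the leaves. Assign stage 0 to $\Phi_0$, stage $2i-1$ to $\neg\Phi_i$, and stage $2i$ to $\Phi_i$. Within each stage, assign successive rounds to successive leaves.

A leaf in round $i$ states that $\xi_j\in A$, for some $j$ and some nonempty proper subset $A$ of $\{0,\dots,B\}$. Replace it with the OR, over the maximal intervals $[l,r]$ of $A$ in increasing order, of
$$(\text{bit } l \text{ of } V_{ij} \text{ is } 1)\wedge(\text{bit } r+1 \text{ of } V_{ij} \text{ is } 0).$$
Omit the first literal if $l=0$ and the second if $r=B$. Since the intervals are maximal, the positions read are strictly increasing. We obtain an ordered formula $\Psi$ of depth at most $d+4$, and $w(x,y)$ satisfies $\Psi$ iff $(x,y)\in K(\Phi)$.

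Apply Lemma 3 with $D=d+4$, and then Lemma 4, to obtain $\theta$ and $P$. The code $\varphi$ depends only on $d$, and $M=O(d^3)$.

For nonempty token strings $z_1,\dots,z_r$, define
$$\mathrm{pat}(z_1,\dots,z_r)=x_0z_1^\circ x_1\cdots z_r^\circ x_r,$$
where $z^\circ$ is $z$ without its first and last letter. Every run of zeros in $z^\circ$ is bounded by ones. So, in a token string, an occurrence of $z^\circ$ comes from consecutive tokens spelling $z$, and disjoint occurrences use disjoint tokens. Conversely, the removed letters leave a nonempty string for each variable. Hence the pattern matches a token string iff $z_1,\dots,z_r$ occur there in order on disjoint tokens.

Let $\Pi_0$ consist of the following patterns, none of which depends on $\Phi$.

- The patterns of Lemma 5.
- The pattern $\mathrm{pat}(H,\dots,H)$ with $N+2$ copies of $H$. It matches $\varphi(w)H$ iff $|w|>N$.
- The pattern $\mathrm{pat}(\varphi(z_1),\dots,\varphi(z_r))$ for each chain $(z_1,\dots,z_r)\in\mathcal C$. It matches $\varphi(w)H$ iff the chain occurs in $w$, because $H$ marks the start of a codeword and the next token identifies it.

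Let $\pi_\Phi$ be pat applied to the individual tokens of $P$. Define
$$\begin{aligned}
f(x,y)&=\varphi(w(x,y))H,\\
g(\Phi)&=\Pi_0\cup\{\pi_\Phi\},\\
h(v)&=\begin{cases}\top&\text{if }v\in L(\Pi_0),\\ (x,y)&\text{if }v=f(x,y),\\ \bot&\text{otherwise.}\end{cases}
\end{aligned}$$
The mapping $f$ is injective, and $f(x,y)\notin L(\Pi_0)$ by Lemmas 2 and 5. So $h$ is well defined and $h(f(z))=z$.

Property 3 is clear if $v$ is empty or lies in $L(\Pi_0)$. Otherwise $v=\varphi(w)H$, where $|w|\le N$ and $w$ contains no chain of $\mathcal C$. By Lemmas 3 and 4, $\pi_\Phi$ matches $v$ iff $w$ is a filling that satisfies $\Psi$. By Lemma 2, this holds iff $w=w(x,y)$ for some $(x,y)\in K(\Phi)$, that is, iff $h(v)\in K(\Phi)$.

There are $k+5+O(M)$ patterns. Their total length and $|f(z)|$ are $O(M^2+Mk^2JB)$, which is at most $s_0$ for a suitable $C$. Computing $f$ and $h$ requires only coding, decoding and matching regular patterns. $\square$

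### 4.2 Choice of parameters

A *family* $\mathcal F$ is a sequence of distributions $\mathcal F_\ell$ on Boolean functions of $\ell$ variables. It is *$(d,\delta)$-shallow* if, for large $\ell$, each function in the support of $\mathcal F_\ell$ has a formula of depth at most $d$ and size at most $2^{\delta\ell}$. It is *logarithmic* if these functions have fan-in-two formulas of depth $O(\log\ell)$.

We use the standard compression of depth (cf. [14]). Cut a fan-in-two formula of depth $\Delta$ into layers of depth $e$, and write each piece as a DNF formula in its at most $2^e$ inputs. The result has
$$\text{depth at most }2\lceil\Delta/e\rceil\quad\text{and size at most }4^{2^e\lceil\Delta/e\rceil}.\tag{5}$$
For a logarithmic family, taking $e=\lfloor\frac12\log\ell\rfloor$ gives constant depth $d$ and size $2^{O(\sqrt\ell)}$. So the family is $(d,\delta)$-shallow for one $d$ and all $\delta>0$.

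Given $\mathcal F$, consider the restrictions to $\ell$ variables of functions in the supports of $\mathcal F_{\ell'}$ for $\ell\le\ell'\le2\ell$. We say that $\ell$ *fits* $(m,s)$ if, for each $t\le2\ell^2$, Theorem 2 applies to all tuples of these functions with $k+Cd^3\le m$ and $s_0\le s$.

**Lemma 6.**

1. *Fix $d$ and $m>Cd^3$, and let $\mathcal F$ be $(d,1/(8m^2))$-shallow. For all large $s$, some $\ell$ with $s^{m-Cd^3-2/3}\le2^\ell\le s^m$ fits $(m,s)$.*
2. *Let $\mathcal F$ be logarithmic, and let $m=m(s)\to\infty$ with $m\le s^{o(1)}$. For all large $s$, some $\ell=(1-o(1))\,m\log s$ fits $(m,s)$.*

*Proof.* For statement 1, take $k=m-Cd^3$ and $p=\lfloor(1-\frac1{2m})\log s\rfloor$. Since $\ell=kp\le m\log s$, the formulas have size at most $s^{1/(4m)}$. So $s_0=O(s^{1-1/(4m)}\log^2s)$, which is at most $s$ for large $s$. Moreover, $2^\ell\ge2^{-k}s^{k-1/2}\ge s^{k-2/3}$ for large $s$.

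For statement 2, all functions concerned with $\ell\le m\log s$ have fan-in-two depth $O(\log m+\log\log s)$. If $m\le\log s$, apply (5) with $e=\lfloor\frac12\log\log s\rfloor$, obtaining $d=O(1)$ and $S=2^{O(\sqrt{\log s})}$. If $m>\log s$, use the formulas themselves, with $d=O(\log m)$ and $S=m^{O(1)}$. In both cases $k=m-Cd^3$ is $(1-o(1))m$, and $s_0\le s^{o(1)}2^p$. So we may take $p=(1-o(1))\log s$. $\square$

### 4.3 Reductions to DFAs

The next theorem uses only conditions 1 and 2 of Definition 2. The mappings need not even be computable.

**Theorem 3.** *There is a constant $c$ with the following property. Consider mappings from $\mathcal L_{\cup_m\mathrm{RP}}$ to DFAs over a fixed alphabet that satisfy conditions 1 and 2 of Definition 2 with $n=s$.*

1. *For each fixed $m>c$ and all large $s$, some concept of size at most $s$ is mapped to a DFA with at least $s^{m-c}$ states.*
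2. *If $m=m(s)\to\infty$ and $m\le s^{o(1)}$, then some such concept is mapped to a DFA with at least $s^{(1-o(1))m}$ states.*

*Proof.* Choose $b$ with $36\ell^2\le2^b<72\ell^2$. Let $\mathcal F_\ell$ be the distribution of
$$F(x)=\bigoplus_{i=1}^{3\ell}T_i(A_ix),$$
where the $b\times\ell$ matrices $A_i$ over $\mathrm{GF}(2)$ and the tables $T_i:\{0,1\}^b\to\{0,1\}$ are uniform and independent. This family is logarithmic.

On a given set of at most $6\ell$ points, each $A_i$ is injective with probability at least $1/2$. Hence, except with probability $2^{-3\ell}$ over the matrices, the values of $F$ on that set are independent fair bits. Put $F(\top)=1$ and $F(\bot)=0$. In particular, any two elements of $\{0,1\}^\ell\cup\{\top,\bot\}$ are separated by some $F$ in the support.

Take $\ell$ from Lemma 6, and take $f,g,h$ from Theorem 2 with $t=0$. Let $f',g',h'$ be the given mappings, and let $\Sigma'$ be the alphabet of the DFAs. Put $\hat h=h\circ h'$, passing $\top$ and $\bot$ through unchanged. For each $F$ in the support, the DFA $g'(g(F))$ accepts
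$$L_F=\{v\mid F(\hat h(v))=1\}.$$
By condition 1, $F(\hat h(f'(f(x))))=F(x)$ for all these $F$. Thus $\hat h(f'(f(x)))=x$, and $\hat h$ takes every value in $\{0,1\}^\ell$.

For strings $u$ and $u'$, consider all pairs $\{\hat h(uv),\hat h(u'v)\}$ whose two members differ, and let $E(u,u')$ be their union. Call $u$ and $u'$ *far* if $|E(u,u')|>6\ell$.

First, we show that there are many pairwise far strings. Suppose that a finite set $I$ of pairwise far strings contains the empty string and cannot be enlarged. For $u\in I$ and $\sigma\in\Sigma'$, choose $\rho(u,\sigma)\in I$ that is not far from $u\sigma$. Let $E^*$ be the union of the sets $E(u\sigma,\rho(u,\sigma))$. Each value $\hat h(u\sigma v)$ either equals $\hat h(\rho(u,\sigma)v)$ or lies in $E^*$. By induction on $|v|$, every $\hat h(uv)$ with $u\in I$ lies in $\hat h(I)\cup E^*$. Taking $u$ empty gives
$$2^\ell\le|I|\,(1+6\ell|\Sigma'|).$$
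So we can greedily choose $Q=\lceil2^\ell/(1+6\ell|\Sigma'|)\rceil$ pairwise far strings.

Next, let $u$ and $u'$ be far. Among their pairs, choose $\{x_j,x_j'\}$ for $j=1,\dots,3\ell$ so that $x_j\notin\{\top,\bot\}$ and $x_j$ belongs to no earlier pair. This is possible because at most $6\ell$ values are excluded at each step. If $u$ and $u'$ reach the same state of a DFA for $L_F$, then $F(x_j)=F(x_j')$ for all $j$. These affine equations involve at most $6\ell$ unknown values of $F$. They are independent, since each contains a new unknown. So they all hold with probability at most $2\cdot2^{-3\ell}$.

Our $Q\le2^\ell$ strings form fewer than $2^{2\ell-1}$ pairs. By the union bound, for some $F$ they all reach different states of $g'(g(F))$. Lemma 6 now gives both statements, with $c=Cd^3+1$ for the depth $d$ of this family. $\square$

### 4.4 Random examples

Call a family *pseudorandom* if, for each constant $a$, circuits of size $2^{a\ell}$ that are given the whole truth table distinguish $\mathcal F_\ell$ from a random function only with advantage $o(1)$. The next lemma is assembled from standard tools, namely the tree construction of [11] and the guessing of intermediate states [18].

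**Lemma 7.** *Under (A), there is a $(6,\delta)$-shallow pseudorandom family for each $\delta>0$. Under (B), there is a logarithmic pseudorandom family.*

*Proof.* Under (B), take $\lambda=\lceil\ell^{2/\eta}\rceil$ and fix all but $\ell$ variables. The depth is $O(\log\ell)$, and security holds against size $2^{\ell^2}$.

Under (A), compose the generator with itself a constant number of times and truncate. This gives a generator $G$ from $\lambda$ to $\lambda^2$ bits with constant locality, again written $\kappa$. Put $r=\lceil3/\delta\rceil$, $b=\lceil\ell/r^2\rceil$ and $\lambda=2^b$. Split the output of $G$ into $\lambda$-bit blocks $G_y$, indexed by $y\in\{0,1\}^b$. For a random seed $z$, define
$$F(y_1,\dots,y_{r^2})=\text{the first bit of }G_{y_{r^2}}(\cdots G_{y_1}(z)\cdots),$$
and fix surplus variables to 0. The truth table is produced by polynomially many (in $\lambda$) applications of $G$, and $2^{a\ell}$ is polynomial in $\lambda$. Replacing the outputs of these applications with random strings, one at a time from the seed downward, proves pseudorandomness.

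Now fix $z$. Unfold the computation of $F$ into a complete $\kappa$-ary tree of height $r^2$. Each node corresponds to a position in a $\lambda$-bit string. The position of an inner node and one block $y_j$ determine its predicate and the positions of its children. The position of a leaf determines its seed bit.

Consider the event that a given node has a given predicate or seed bit. Cut the path to this node into at most $r$ segments, each involving at most $r$ blocks $y_j$. The event is an OR, over at most $\lambda^r$ choices of positions at the cuts, of an AND of at most $r$ conditions on at most $rb$ variables each. Writing these conditions as DNF formulas gives depth 4 and size $O(b\lambda^{2r})$.

The tree has constant size, so $F$ is a constant-size OR of ANDs of such events. It has depth 6 and size $2^{(2/r+o(1))\ell}$, which is at most $2^{\delta\ell}$ for large $\ell$. $\square$

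**Theorem 4.** *Let $\mathcal A$ be a pwm-algorithm that successfully predicts $\mathcal L_{\cup_m\mathrm{RP}}$. Consider the worst-case number of classified examples that it requests when $n=s$ and $\varepsilon=1/4$.*

1. *Under (A) or (B), there is a constant $c$, independent of $m$ and $\mathcal A$, with the following property. If $m>c$ is fixed and $\mathcal A$ runs in polynomial time, then this number is at least $s^{m-c}$ for all large $s$.*
2. *Under (B), if $m=m(s)\to\infty$, $m\le s^{o(1)}$ and $\mathcal A$ runs in time $s^{O(m)}$ on these inputs, then this number is at least $s^{(1-o(1))m}$.*

*Proof.* Take a pseudorandom family from Lemma 7, with $\delta=1/(8m^2)$ under (A), and take $\ell$ from Lemma 6. In statement 1, the depth $d$ does not depend on $m$, and we put $c=Cd^3+1$. In both statements, $s$ and the running time of $\mathcal A$ are $2^{O(\ell)}$. It suffices to show that $\mathcal A$ needs more than $2^\ell/8$ examples for all large $s$. Suppose that this fails for infinitely many $s$.

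Put $r=\lceil2\log\ell\rceil$ and $t=2^r-1$, so that $\ell^2-1\le t\le2\ell^2$. Given the truth table of a function $F$ of $\ell+r$ variables, let $\Phi_i(x)=F(x,i)$ for $0\le i\le t$. With $f$ and $h$ from Theorem 2, simulate $\mathcal A$ as follows.

- For a classified example, draw $x$ uniformly. Return $f(x,\Phi_1(x)\cdots\Phi_t(x))$ with label $\Phi_0(x)$.
- Answer a membership query $v$ by testing whether $h(v)\in K(\Phi)$.
- Draw the string to be predicted in the same way as an example, and accept iff $\mathcal A$ guesses its label.

Reject if $\mathcal A$ exceeds its time bound or requests more than $2^\ell/8$ examples. This test has circuits of size $2^{O(\ell)}$.

If $F$ comes from the pseudorandom family, then Theorem 2 shows that this is a legal run on the target $g(\Phi)$. That target has at most $m$ patterns and size at most $s$, and all examples have length at most $s$. So the test accepts with probability at least $3/4$.

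Let $F$ instead be uniformly random. Modify the simulation by answering 0 whenever $h(v)=(x,y)$ and $x$ has not yet been drawn for an example. In the modified run, the values $\Phi_i(x)$ at an undrawn $x$ are independent fair bits, given everything that $\mathcal A$ has seen. Hence each such query has the correct tag with probability $2^{-t}$. The two simulations agree until this happens, so their acceptance probabilities differ by at most $2^{O(\ell)}2^{-t}=o(1)$.

In the modified run, the point $x$ to be predicted has been drawn before with probability at most $1/8$. Otherwise $\Phi_0(x)$ is a fair bit independent of everything that $\mathcal A$ has seen, including the tag of $x$. So the test accepts with probability at most $5/8+o(1)$.

After fixing its coins, the test has advantage at least $1/8-o(1)$ for infinitely many input lengths. This contradicts pseudorandomness. $\square$

**Corollary 1.** *Assume (A) or (B), and let $\mu$ be a nondecreasing function. Consider the sets of regular patterns that have at most $\mu(s)$ members, where $s$ is their size. This class is polynomial-time predictable with membership queries iff $\mu$ is bounded. Furthermore, for no function $\psi$ are all the classes $\mathcal L_{\cup_m\mathrm{RP}}$ predictable with membership queries in time $\psi(m)\,(ns/\varepsilon)^{O(1)}$.*

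*Proof.* If $\mu$ is bounded, apply Theorem 1. Otherwise fix any $m>c$. The targets in the proof of Theorem 4 have at most $m$ patterns and sizes tending to infinity, so they eventually belong to the class. Hence a polynomial-time predictor needs $s^{m-c}$ steps for large $s$. Since $m$ is arbitrary, no such predictor exists. The last statement follows from Theorem 4 by choosing $m-c$ larger than the exponent of $s$ in the running time at $n=s$. $\square$

## 5 Conclusion

We have shown that the exponent $m$ in the reduction of [12] can be lowered by at most an additive constant. For the number of states in a reduction to DFAs, this is unconditional. For the number of random examples used by a polynomial-time active predictor, it holds under (A) or (B).

Three questions remain. Our constant $c$ is large, so the bounds say nothing about unions of a few patterns. The exponent of the *running time* is determined only up to a constant factor, since Angluin's algorithm is not linear in the number of states. Finally, we do not know whether Theorem 4 follows from the merely polynomial hardness of RSA, quadratic residuosity or factoring, which are the assumptions used in [4, 12].
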